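# LOSS OF VARIANCE FOR RANDOM WALKS AND RELATED PROCESSES CONDITIONED ON A WIDE BAND INDEXED BY INTERVALS

Claude

*Autonomous unpublished manuscript*

A simple or Gaussian random walk of $n$ steps is conditioned to satisfy $|S(C)|\le\lambda|C|^{1/2}$ on every interval $C$. For every $\lambda$ above an absolute constant, the conditioned walk divided by $\lambda(n/(2\log\log n))^{1/2}$ converges to Brownian motion. When the constraint is imposed on intervals of length at least $a\to0$, analogues hold for Brownian motion, for the Brownian bridge and, if $na^5\to\infty$, for the uniform empirical process. We also condition Brownian motion on a modulus $q$, where $t^{-1/2}q(t)$ increases to infinity and $t^{-1/4}q(t)$ decreases as $t\downarrow0$. Every weak limit point has a deterministic quadratic variation, possibly less than 1, which is determined by the Chibisov–O'Reilly integral for *points*. The proofs rest on a two-sided inequality for the variance lost at each dyadic scale.

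*Key words and phrases.* Processes indexed by intervals, conditioned limit theorems, modulus of continuity, integral tests, renormalization.

## 1. The main results.

Let $B$ be Brownian motion, $U$ the Brownian bridge and $U_n$ the uniform empirical process. For $C=(s,t]$ write $f(C)\equiv f(t)-f(s)$ and $|C|\equiv t-s$. A weight $q$ and a minimal length $a>0$ define the *band*

$$\mathcal B(q,a)\equiv\{f:\ |f(C)|\le q(|C|)\text{ for all }C\subset[0,1]\text{ with }|C|\ge a\}.\tag{1.1}$$

Weights are subject to two different tests. For the process indexed by points, Chibisov (1964) and O'Reilly (1974) found the relevant quantity to be

$$\mathcal I(q,s)\equiv\int_{0+}t^{-1}\exp\big(-q^2(t)/(2st)\big)\,dt,\tag{1.2}$$

whose borderline is $(t\log\log(1/t))^{1/2}$. For the process indexed by intervals, Shorack and Wellner (1982) showed that the borderline is $(t\log(1/t))^{1/2}$, in agreement with the test of Chung, Erdős and Sirao (1959). Dümbgen and Spokoiny (2001) and Köhne and Mies (2025) study statistics on this second borderline. Siegmund and Venkatraman (1995) and Ying and Zhou (2019) give extreme value limits for the weight $t^{1/2}$.

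Below the second borderline the probability of (1.1) tends to 0 with $a$, and these results do not describe the paths that remain in the band. We do so here. Such paths reduce their variance until they pass the test for points.

**CLT results for the square-root band.** Let $S_k$ be the partial sums of iid steps that are either symmetric signs $\pm1$ or $N(0,1)$.

**THEOREM 1.1.** *There is an absolute constant $\lambda_0$ such that the following hold for each fixed $\lambda\ge\lambda_0$.*

(i) *Let $k_0=k_0(n)\ge1$ be integers with $\rho\equiv n/k_0\to\infty$. Condition on $|S(C)|\le\lambda|C|^{1/2}$ for all integer intervals $C\subset(0,n]$ with $|C|\ge k_0$. Then*

$$\operatorname{Var}S_n=\frac{\lambda^2n}{2\log\log\rho+O(\log\log\log\rho)}\tag{1.3}$$

*and*

$$\frac{(2\log\log\rho)^{1/2}}{\lambda n^{1/2}}\,S_{[n\,\cdot]}\Rightarrow B.\tag{1.4}$$

(ii) *Conditionally on $B\in\mathcal B(\lambda t^{1/2},a)$, the process $\lambda^{-1}(2\log\log(1/a))^{1/2}B$ converges weakly to Brownian motion as $a\downarrow0$. The same holds with the Brownian bridge in place of Brownian motion.*

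Take $k_0=1$. A sequence of $n$ signs, chosen uniformly among those that obey the bound on every interval, then has a total of order $(n/\log\log n)^{1/2}$. Its asymptotic variance is proportional to $\lambda^2$, and the variance of a single step has been forgotten.

**General weights.** Now let $q>0$ on $(0,1]$ satisfy

$$t^{-1/2}q(t)\text{ is nonincreasing},\qquad t^{-1/4}q(t)\text{ is nondecreasing}.\tag{1.5}$$

With $\sup\emptyset\equiv0$, put

$$\sigma^2(q)\equiv\sup\{s\in(0,1]:\ \mathcal I(q,s)<\infty\}.\tag{1.6}$$

**THEOREM 1.2.** *Suppose that (1.5) holds and that $t^{-1/2}q(t)\to\infty$ as $t\downarrow0$. The laws of $B$ given $B\in\mathcal B(q,a)$ are tight as $a\downarrow0$. Every weak limit point $X$ satisfies $|X(C)|\le q(|C|)$ for all $C$, and*

$$\sum_{i=1}^{2^r}\big[X(i2^{-r})-X((i-1)2^{-r})\big]^2\to\sigma^2(q)\quad\text{a.s. as }r\to\infty.\tag{1.7}$$

*Moreover, $X\equiv0$ a.s. if and only if $\mathcal I(q,s)=\infty$ for all $s>0$.*

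REMARK ON (1.7). For $q(t)=(2\gamma t\log\log(16/t))^{1/2}$ we get $\sigma^2=\min(1,\gamma)$. For each $a>0$ the conditioned law is absolutely continuous with respect to Wiener measure, and so has quadratic variation 1. If $\gamma<1$, a fraction $1-\gamma$ of it disappears in the limit.

REMARK ON (1.4). The logarithmic correction is due to the indexing by intervals. A walk conditioned only on $|S_k|\le\lambda k^{1/2}$ for $k\le n$ stays on the scale $n^{1/2}$; see Greenwood and Perkins (1983). Baldi and Roynette (1992) treat small Hölder balls with exponent below $\frac12$. Other path constraints of vanishing probability are studied by Benjamini and Berestycki (2010) and by Aurzada, Lifshits and Schickentanz (2023). We know of no earlier limit theorem for the conditional laws above.

We have not computed $\lambda_0$, and we do not know whether Theorem 1.1 extends to small $\lambda$. We also do not prove that the limit point in Theorem 1.2 is unique.

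**Inequalities.** Both theorems come from one estimate for the walk. Fix an integer $k_0\ge1$ and a weight $q$ that satisfies (1.5) on $(0,\infty)$, with $q(k)\ge\lambda_0k^{1/2}$. For $N$ a power of 2, define

$$v(N)\equiv N^{-1}E\big[S_N^2\ \big|\ |S(C)|\le q(|C|)\text{ for all }C\subset(0,N]\text{ with }|C|\ge k_0\big],$$

with $v(N)\equiv1$ for $N<1$. Let

$$z(N)\equiv q(N)/(Nv(N))^{1/2}.$$

This is the half-width of the band, measured in conditional standard deviations.

**INEQUALITY 1.1.** *There is an absolute constant $c$ for which the following holds. With $z\equiv z(N)$, we always have*

$$v(N)\le1,\qquad |v(N)/v(N/2)-1|\le z^{-10}.\tag{1.8}$$

*If $N\ge k_02^{z^3}$, then*

$$e^{-z^2/2}\le\frac{v(N/2)}{v(N)}-1\le z^ce^{-z^2/2}.\tag{1.9}$$

The idea behind (1.9) is as follows. Join two independent conditioned walks of length $N/2$. The band is violated on a long interval across the junction with probability roughly $e^{-z^2/2}$. The violating paths have large totals, so discarding them lowers the variance. The difficulty is to make all errors smaller than this very small effect, although the conditioning involves every scale down to $k_0$.

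Following a variance through successive doublings is the method of the hierarchical renormalization group (Bleher and Sinai, 1973). The monotonicity used in Lemma 3.1 is familiar for random surfaces with convex interactions (Sheffield, 2005).

## 2. An application.

Consider the standardized statistic $\sup_{|C|\ge a}|U_n(C)|/|C|^{1/2}$. We describe a sample for which it does not exceed a fixed value.

**THEOREM 2.1.** *Let $\lambda\ge\lambda_0$, $a_n\to0$ and $na_n^5\to\infty$. Conditionally on $U_n\in\mathcal B(\lambda t^{1/2},a_n)$,*

$$\lambda^{-1}(2\log\log(1/a_n))^{1/2}\,U_n\Rightarrow U.\tag{2.1}$$

PROOF. Write $a=a_n$, let $\|\cdot\|$ be the sup norm, and put $F(x)\equiv P(U\in\mathcal B(xt^{1/2},a))$. The small ball estimate for $U$ gives
$$F(1)\ge P(\|U\|\le a^{1/2}/2)\ge e^{-c/a}.$$
The function $\log F$ is nonpositive, and it is concave by Prékopa (1973). Its slope on $[2,\infty)$ is therefore at most $c/a$. We may assume $\lambda_0\ge3$.

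By Komlós, Major and Tusnády (1975), there is a coupling with
$$P(\|U_n-U\|>\varepsilon)\le e^{-(c+1)/a}=o(F(\lambda)),\qquad\varepsilon=O\big(n^{-1/2}(\log n+1/a)\big).$$
Put $\delta\equiv2\varepsilon a^{-1/2}$. Off the exceptional event, the conditioning event lies between $\{U\in\mathcal B((\lambda-\delta)t^{1/2},a)\}$ and $\{U\in\mathcal B((\lambda+\delta)t^{1/2},a)\}$. Since $na^5\to\infty$ we have $\delta/a\to0$, and hence $F(\lambda+\delta)/F(\lambda-\delta)\to1$.

Thus conditioning on $U_n$ and conditioning on $U$ give joint laws whose total variation distance tends to 0. Also $\varepsilon(\log\log(1/a))^{1/2}\to0$. Now apply Theorem 1.1(ii). □

For $a_n=n^{-\alpha}$ with $0<\alpha<1/5$, the Kolmogorov and Kuiper statistics therefore keep their usual limit laws under the conditioning, once they are multiplied by $(2\log\log n)^{1/2}/\lambda$. The restriction on $a_n$ comes from the coupling. The argument of Section 3 uses symmetry and does not apply directly to $U_n$.

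## 3. Proof of the inequalities.

All intervals have integer endpoints. A *test interval* is one of length at least $k_0$. It is *violated* if $|S(C)|>q(|C|)$. The interval $(s,t]$ *straddles* $x$ if $s<x<t$.

Let $\mathcal F$ be a family of test intervals inside an interval $I$. We write $P_{\mathcal F}$ for the law of the steps in $I$, given that no member of $\mathcal F$ is violated. This law is invariant under $S\mapsto-S$. The family of all test intervals in $I$ of length at most $m$ is $\mathcal F_m$. Two laws are *within $D$* if they can be coupled so that $|S(C)-S'(C)|\le D$ for all $C$.

By (1.5),

$$(k/\ell)^{1/2}\le q(k)/q(\ell)\le(k/\ell)^{1/4}\quad\text{for }k\le\ell.\tag{3.1}$$

If $|I|\ge3k_0$, any interval in $I$ shorter than $k_0$ is a difference of two members of $\mathcal F_{2k_0}$. So if also $m\ge2k_0$ and $\mathcal F\supset\mathcal F_m$, then under $P_{\mathcal F}$

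$$|S(C)|\le2q(m)\quad\text{whenever }|C|\le m.\tag{3.2}$$

Lemmas 3.5 and 3.6 require $z$ to be large in terms of a parameter $A$. They are used with $z\ge\lambda_0$ and with three absolute values of $A$, so an absolute $\lambda_0$ suffices.

**LEMMA 3.1.** *Let $W\subset I$ be an interval, and normalize paths to vanish at its left end. Take two paths on $W$ that have positive probability or density under $P_{\mathcal F}$ and differ everywhere by at most $D$. The conditional laws given these paths can be coupled so that the paths differ by at most $D$ on all of $I$.*

PROOF. Give a vector of heights $s=(s_x)$ the weight
$$w(s)=\prod_xf(s_x-s_{x-1})\prod_{(x,y]\in\mathcal F}1\{|s_y-s_x|\le q(y-x)\},$$
where $f$ is the density or mass function of a step. For signs, each $s_x$ ranges over a fixed coset of $2\mathbb Z$, and we may take $D$ even.

Every factor is a log-concave function of a difference of two coordinates. Hence
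$$w(s\vee s')\,w(s\wedge s')\ge w(s)\,w(s').$$
This property is preserved when coordinates are integrated out (Karlin and Rinott, 1980). It follows that the conditional law of one height, given a set of other heights, increases stochastically with them. That law is also translated by $D$ when all the given heights are translated by $D$.

So if two sets of given heights differ by at most $D$, the conditional quantiles of the next height differ by at most $D$. Generate the heights outside $W$ one at a time, using the same uniform variable for both paths. □

**LEMMA 3.2.** *For every family $\mathcal F$, all intervals $C,J\subset I$ and an absolute $c_0>0$,*

$$E_{\mathcal F}e^{\theta S(C)}\le e^{\theta^2|C|/2},\qquad P_{\mathcal F}\Big(\max_{C\subset J}|S(C)|>x|J|^{1/2}\Big)=O(e^{-c_0x^2}).\tag{3.3}$$

*Suppose that $\mathcal F'$ is obtained from $\mathcal F$ by deleting intervals, each of which straddles one of $p$ given points and has its length in one of $r$ given ranges $(\ell,2\ell]$. Then*

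$$P_{\mathcal F}\le2^{pr/20}P_{\mathcal F'}.\tag{3.4}$$

PROOF. By symmetry $E_{\mathcal F}S(C)=0$. For signs, reveal the steps of $C$ in order. By Lemma 3.1, each martingale difference of $S(C)$ has conditional range at most 2, so Hoeffding's lemma gives the first bound.

For normal steps, every exponential tilt of $P_{\mathcal F}$ has a log-concave density with respect to the standard Gaussian law. Under such a law $\operatorname{Var}S(C)\le|C|$ (Brascamp and Lieb, 1976). Integrating twice in $\theta$ gives the first bound. The second bound in (3.3) follows from the first by dyadic chaining.

For (3.4), restore the deleted intervals in $pr$ groups, one for each point and range. A group lies in a window of length $4\ell$, and its thresholds are at least $\lambda_0\ell^{1/2}$. By (3.3), it contains no violated interval with conditional probability at least $2^{-1/20}$, provided $\lambda_0$ is large. □

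In particular $v(N)\le1$ and $z(N)\ge\lambda_0$.

Let $m\ge3k_0$ and $\mathcal F\supset\mathcal F_m$. Call $x$ an *$m$-cut* if it is an end of $I$, or if it is at distance at least $m$ from both ends and no member of $\mathcal F$ longer than $m$ straddles it. Write $\mathcal F|J$ for the members of $\mathcal F$ contained in $J$.

**LEMMA 3.3.** *Let $J=(x,y]$ have length at least $m$, and let $x$ and $y$ be $m$-cuts. Under $P_{\mathcal F}$, the conditional law of the path on $J$, given the steps to its left, is within $O(q(m))$ of $P_{\mathcal F|J}$.*

PROOF. The conditional law depends only on the steps in $(x-m,x]$. By (3.2) and Lemma 3.1, it is within $O(q(m))$ of the unconditional law.

Let $\mathcal F'$ be $\mathcal F$ without the members that straddle $x$. Both $P_{\mathcal F}$ and $P_{\mathcal F'}$ are mixtures of the conditional laws of $P_{\mathcal F'}$ given the steps in $(x-m,x+m]$. Apply (3.2) to each half of this window, and then Lemma 3.1. This shows that the two mixtures are within $O(q(m))$.

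Repeat the deletion at $y$. The path on $J$ then has law $P_{\mathcal F|J}$. □

For a power of two $k\le|I|$, divide $I$ from the left into *blocks* of length $k$. If $k$ does not divide $|I|$, leave a *remainder* of length between $k$ and $2k$.

Suppose that some consecutive blocks $J_1,J_2,\dots$ have $m$-cuts as their ends, with $m\le k$, and that $\mathcal F$ contains every test interval inside each of them. Apply Lemma 3.3 to the blocks from left to right, with fresh randomization at each block. This produces **independent** and identically distributed symmetric variables $Y_h$ with

$$|S(J_h)-Y_h|=O(q(m)),\qquad|Y_h|\le q(k),\qquad EY_h^2=kv(k).\tag{3.5}$$

The bounds in (3.3) do not improve as the variance falls. The next lemma gives a first bound that does.

**LEMMA 3.4.** *For each integer $K\ge1$ there are powers of two $2\le L\le L'$ and a constant $c_K$ with the following property. If $\ell$ is a power of 2 and $3L'k_0\le\ell<|I|$, then*

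$$P_{\mathcal F_\ell}\big(\text{some interval with length in }(\ell,2\ell]\text{ is violated}\big)\le c_K\frac{|I|}{\ell}\,z(\ell/L)^{-2K}.\tag{3.6}$$

PROOF. Each such interval lies in one of at most $2|I|/\ell$ windows $J$ of length at most $3\ell$. Fix $J$, and put $k=\ell/L$ and $m=\ell/L'$. There are at most $3L$ blocks of length $k$ in $J$. Call a block *large* if its sum is at least $q(\ell)/(6L)$ in absolute value.

If fewer than $K$ blocks are large, every $C\subset J$ satisfies
$$|S(C)|\le q(\ell)/2+O(Kq(k)).$$
By (3.1) this is at most $q(\ell)$ for a suitable $L$. So a violation requires $K$ large blocks.

Delete the intervals longer than $m$ that straddle an end of one of these blocks. By (3.4), this costs a factor that depends only on $L$ and $L'$. Now (3.5) applies. Choose $L'$ so that its error is at most $q(\ell)/(12L)$. Then $K$ of the independent variables $Y_h$ must have $|Y_h|\ge q(\ell)/(12L)$. By Chebyshev's inequality, each does so with probability at most $(12L)^2z(k)^{-2}$. □

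Let $A\ge10$. An interval $I$ of length $N$, not necessarily a power of 2, is *$(A,z)$-regular* if $N\ge k_0z^{50A}$ and

$$(z^2-1)\,v(k)\le q^2(N)/N\quad\text{for all powers of two }k\in[Nz^{-50A},N/2].\tag{3.7}$$

For such an $I$, take any power of two $k\in[Nz^{-9A},Nz^{-8A}]$, and let $m$ be the largest power of 2 not exceeding $kz^{-40A}$. Let $\mathcal F^\circ$ consist of $\mathcal F_m$ and all test intervals that lie inside a block of length $k$ or inside the remainder. Under $P_{\mathcal F^\circ}$ we have (3.5). Write $Y(C)$ for the sum of the $Y_h$ over the blocks contained in $C$.

**LEMMA 3.5.** *Let $I$ be $(A,z)$-regular, with $z$ large in terms of $A$. Then*

$$P_{\mathcal F^\circ}(\text{some test interval is violated})\le z^{-30A},\tag{3.8}$$

$$\max_{C\subset I}|S(C)-Y(C)|=O(q(k)).\tag{3.9}$$

*For every $\mathcal F\supset\mathcal F^\circ$ and every $C\subset I$,*

$$(E_{\mathcal F}S(C)^2)^{1/2}=(|C|v(k))^{1/2}+O(q(k)).\tag{3.10}$$

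PROOF. Apply Lemma 3.4 with $K=40A$ to $\ell=m,2m,\dots$ below $N$. By (3.7) and (3.1), $z(\ell/L)^2\ge z^2-1$. Also $N/m\le2z^{49A}$. Summing (3.6) proves (3.8) with $\mathcal F_m$ in place of $\mathcal F^\circ$. Conditioning on further constraints only increases the probability that all constraints hold. This proves (3.8).

There are at most $z^{9A}$ blocks, and $q(m)\le z^{-10A}q(k)$. The end pieces of $C$ contribute $O(q(k))$ by (3.2). This proves (3.9).

Finally, $P_{\mathcal F}$ is $P_{\mathcal F^\circ}$ conditioned on an event of probability at least $1-z^{-30A}$. Since $|Y(C)|\le z^{9A}q(k)$, the conditioning changes $EY(C)^2$ by $O(q^2(k))$. Before conditioning, $EY(C)^2=(|C|-O(k))v(k)$, and $kv(k)\le q^2(k)$. Now (3.10) follows from (3.9). □

Call $C$ *critical* if $|C|\ge Nz^{-A}$ and $|S(C)|\ge(1-z^{-2})q(|C|)$.

**LEMMA 3.6.** *Let $I$ be as in Lemma 3.5, and let $\mathcal F\supset\mathcal F_{Nz^{-A}}$. Under $P_{\mathcal F}$:*

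(i) *a critical interval exists with probability at most $z^{19A}e^{-z^2/2}$;*

(ii) *critical intervals $C,C'$ with $|C\cap C'|^2\le|C||C'|/2$ exist with probability at most $e^{-0.51z^2}$;*

(iii) *a critical $C$ and an interval $W\supset C$ with $|W|\le8|C|$ and $|S(W)|\le q(|C|)/2$ exist with probability at most $e^{-0.51z^2}$.*

PROOF. By (3.8), $P_{\mathcal F}\le2P_{\mathcal F^\circ}$, so we may work with the $Y_h$. For $|C|\ge Nz^{-A}$, let $C^\circ$ be the union of the blocks in $C$, and put $Z_C\equiv Y(C)/q(|C^\circ|)$. There are at most $z^{18A}$ possible sets $C^\circ$.

The variable $Z_C$ has variance at most $1/(z^2-1)$, and its independent terms are bounded by $z^{-17}$. If $C$ is critical, (3.9) gives $|Z_C|\ge1-2z^{-2}$. Bernstein's inequality bounds the probability of this by $O(e^{-z^2/2})$, and (i) follows.

In case (ii), one of the sums $\pm Z_C\pm Z_{C'}$ is at least $2-4z^{-2}$. Its variance is at most $3.42/(z^2-1)$. Bernstein's bound is then at most $e^{-0.58z^2}$.

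In case (iii), put $Z'\equiv(Y(W)-Y(C))/q(|C^\circ|)$. This is independent of $Z_C$ and has variance at most $7.1/(z^2-1)$. On the event in question $|Z'|\ge0.49$. So one of the sums $\pm Z_C\pm Z'/14$ is at least $1.035-2z^{-2}$, while its variance is at most $1.037/(z^2-1)$. Bernstein's bound is at most $e^{-0.515z^2}$.

In both cases there are only polynomially many choices of blocks. □

**PROOF OF (1.8).** We first record a consequence of (1.8). Suppose that it holds at all scales up to $N$, and let $\lambda_0\le z\le z(N)$. Then

$$v(k)/v(N)=1+O(z^{-4})\quad\text{for powers of two }k\in[N2^{-z^6},N].\tag{3.11}$$

Indeed, descend from $N$. As long as $v(k)\le2v(N)$, we have $z(k)^2\ge z^2/2$, so the next step changes $v$ by a factor $1+O(z^{-10})$.

We prove (1.8) by induction. It is trivial for $N<k_0$. Assume it below $N$, and put
$$\zeta\equiv q(N)/(Nv(N/2))^{1/2}.$$
Then $\lambda_0\le\zeta\le z(N/2)$, so (3.11) holds at $N/2$ with $z=\zeta$. It suffices to show that

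$$|v(N)/v(N/2)-1|\le\zeta^{-11}.\tag{a}$$

Suppose first that $N/2\ge k_0\zeta^{500}$. Intervals of lengths $N$ and $N/2$ are then $(10,\zeta)$-regular, and one value of $k$ serves for both. By (3.10), both $v(N)^{1/2}$ and $v(N/2)^{1/2}$ equal $v(k)^{1/2}+O(q(k)N^{-1/2})$. Since $q(k)N^{-1/2}\le\zeta^{-19}v(N/2)^{1/2}$, we obtain (a).

Suppose instead that $N/2<k_0\zeta^{500}$. Then (3.11) reaches a scale below $k_0$, where $v=1$. Hence $q^2(N)/N\ge\zeta^2/2$. By (3.3), the unconditioned walk on $(0,N]$ violates a test interval with probability $O(\zeta^{500}e^{-c'\zeta^2})$, for an absolute $c'>0$. By the Cauchy–Schwarz inequality and $ES_N^4\le3N^2$, both $v(N)$ and $v(N/2)$ equal $1+O(e^{-c'\zeta^2/3})$. This gives (a) again. □

**PROOF OF (1.9).** Let $N=2^j$, $z=z(N)$, $I=(-N/2,N/2]$ and $T=S(I)$. By (3.11) and $N\ge k_02^{z^3}$, every interval with length between $N2^{-10z^2}$ and $N$ is $(A,z)$-regular, for each absolute $A$ used below.

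For $0\le i\le j$, let $\nu_i$ be the law obtained by imposing all test intervals in $I$ except those that straddle 0 and are longer than $2^i$. Under $\nu_0$ the two halves are independent. Under $\nu_j$ the whole band is imposed.

Let $V_i$ be the event that some test interval straddling 0, with length in $(2^{i-1},2^i]$, is violated. Put
$$p_i\equiv\nu_{i-1}(V_i),\qquad\Delta_i\equiv E_{\nu_{i-1}}[T^2\mid V_i]-E_{\nu_{i-1}}T^2,$$
with $\Delta_i\equiv0$ if $p_i=0$. By (3.3), $p_i\le\frac12$. Since $\nu_i=\nu_{i-1}(\cdot\mid V_i^c)$,

$$N\big(v(N/2)-v(N)\big)=\sum_{i=1}^j\frac{p_i}{1-p_i}\,\Delta_i.\tag{a}$$

Write $r\equiv j-i$ and $J\equiv(-2^i,2^i]\cap I$.

*Step 1: upper bounds for the terms.* The event $V_i$ depends only on the path on $J$. If $p_i>0$, then $2^i\ge k_0$, and this path is bounded by $O(q(2^i))$. Also $|T|\le2q(N)$. Lemma 3.1 therefore gives

$$|\Delta_i|=O\big(q(2^i)q(N)\big)=O(2^{-r/4})\,q^2(N).\tag{b}$$

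Let $r\le10z^2$, and let $m$ be the largest power of 2 not exceeding $2^iz^{-12}$. Delete the intervals longer than $m$ that straddle an end of $J$. By (3.4), this costs a factor of at most $2^{r/10}z^2$.

By Lemma 3.3, the path on $J$ is now within $O(z^{-3})q(2^i)$ of a law to which Lemma 3.6 applies on $J$ with $A=10$. Under this coupling a violation in $V_i$ gives a critical interval. Hence

$$p_i\le2^{r/10}z^{192}e^{-z^2/2}\quad\text{for }r\le10z^2.\tag{c}$$

By (b), the terms with $r>10z^2$ contribute $O(e^{-z^2})q^2(N)$ to (a). Since $q^2(N)=z^2Nv(N)$, the upper bound in (1.9) follows from (a)–(c).

The same estimates give an absolute $c_1$ such that the terms with $2^r>z^{c_1}$ contribute at most $z^{-3}e^{-z^2/2}q^2(N)$ in absolute value. By (b), this bound also holds for the terms with $p_i<e^{-0.505z^2}$.

*Step 2: the remaining terms are positive.* Suppose that $2^r\le z^{c_1}$ and $p_i\ge e^{-0.505z^2}$. We claim that

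$$\Delta_i\ge q^2(2^i)/10.\tag{d}$$

Note that $q^2(2^i)\ge z^{-c_1}q^2(N)$. Take $A=4c_1+10$, let $m$ be the least power of 2 that is at least $Nz^{-A}$, and put $W\equiv(-2^{i+1},2^{i+1}]\cap I$. Delete from the family of $\nu_{i-1}$ the intervals longer than $m$ that straddle an end of $W$, and call the resulting law $\nu'$. Then $\nu_{i-1}=\nu'(\cdot\mid G)$, where $G$ is the event that no deleted interval is violated.

If a deleted interval $C'$ meets an interval $C$ from the definition of $V_i$, then
$$|C'|\ge|C\cap C'|+2^i\ge2|C\cap C'|.$$
Thus Lemma 3.6(i) and (ii) give
$$\nu'(G^c)\le e^{-0.49z^2},\qquad\nu'(G^c\mid V_i)\le2e^{-0.005z^2}.$$
Under $\nu'$ we have $|T|\le4q(N)$. So replacing $\nu_{i-1}$ by $\nu'$ changes $\Delta_i$ by at most $z^{-1}q^2(2^i)$.

Under $\nu'$, the two outer pieces of $I$ are independent given the path on $W$. By Lemma 3.3 and its mirror image, each is conditionally within $O(q(m))$ of a fixed symmetric law. Therefore
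$$E_{\nu'}[T^2\mid\text{path on }W]=S(W)^2+\kappa+O\big(q(m)q(N)\big),$$
where $\kappa$ is not random. By the choice of $A$, the error is $O(z^{-1})q^2(2^i)$. It follows that
$$\Delta_i=E_{\nu'}[S(W)^2\mid V_i]-E_{\nu'}S(W)^2+O(z^{-1})\,q^2(2^i).$$

By Lemma 3.6(iii) and (3.1), given $V_i$ we have $S(W)^2\ge q^2(2^i)/8$ except with probability at most $2e^{-0.005z^2}$. By (3.10), $E_{\nu'}S(W)^2=O(z^{-2})q^2(2^i)$. This proves (d).

*Step 3: the top term is large.* We use the following consequence of Feller (1943). Consider a sum of independent centered variables with total variance $s^2$, each bounded by $\varepsilon s$. If $x\ge1$ and $\varepsilon x^3$ is sufficiently small, the sum exceeds $xs$ with probability at least an absolute multiple of $x^{-1}e^{-x^2/2}$.

Take $\mathcal F^\circ$, $k$ and $m$ as in Lemma 3.5 with $A=10$. By (3.11), $Y(I)$ has variance $(1+O(z^{-4}))q^2(N)/z^2$. Its terms, and the error in (3.9), are $O(z^{-20})q(N)$. Hence, for an absolute $c_2>0$,
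$$P_{\mathcal F^\circ}(T>q(N))\ge2c_2z^{-1}e^{-z^2/2}.$$

Since $m\ge Nz^{-500}$, Lemma 3.6(ii) with $A=500$ applies to $\mathcal F^\circ$. It shows that the event $T>q(N)$ occurs together with a violation of length at most $N/2$ with probability at most $e^{-0.51z^2}$. Now $\nu_{j-1}=P_{\mathcal F_{N/2}}$, and $T>q(N)$ implies $V_j$. Consequently

$$p_j\ge c_2z^{-1}e^{-z^2/2}.\tag{e}$$

By Step 1, (d) and (e), the sum in (a) is at least
$$\big(c_2z^{-1}/10-2z^{-3}\big)\,e^{-z^2/2}\,z^2Nv(N).$$
For large $\lambda_0$ this exceeds $e^{-z^2/2}Nv(N)$, which is the lower bound in (1.9). □

## 4. Proof of theorems.

**PROOF OF THEOREM 1.1.** (i) Take $q(k)=\lambda k^{1/2}$. Put
$$y_j\equiv z(2^j)^2=\lambda^2/v(2^j),\qquad t_j\equiv\log_2(2^j/k_0).$$
Then $y_j=\lambda^2$ while $t_j<0$. By (1.8), $y_j^5-y_{j-1}^5\le5$, so $y_j^5\le\lambda^{10}+5(t_j+1)$ for $t_j\ge0$. Hence (1.9) applies as soon as $t_j$ exceeds a constant that depends only on $\lambda$. From then on $y_j$ increases, and

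$$1\le e^{y_j/2}-e^{y_{j-1}/2}\le y_j^{c+1}.\tag{a}$$

Summing gives $t_j-O(1)\le e^{y_j/2}=O(t_jy_j^{c+1})$. Therefore

$$y_j=2\log t_j+O(\log\log t_j).\tag{b}$$

Choose $j$ with $2^j\le n<2^{j+1}$, and put $z=z(2^j)$. By (b),
$$z^2=2\log\log\rho+O(\log\log\log\rho).$$
By (3.11), $(0,n]$ is $(10,z)$-regular for large $\rho$. In Lemma 3.5 we then have
$$v(k)=(1+O(z^{-4}))\lambda^2/z^2,\qquad q(k)\le z^{-20}\lambda n^{1/2}.$$
Thus (3.10) gives (1.3).

By (3.8) and (3.9), it suffices to prove (1.4) for the partial sums of the $Y_h$. These variables are iid, and each is bounded by $O(z^{-19})$ times the standard deviation of their total. The Lindeberg form of Donsker's theorem applies.

(ii) Impose the band only on intervals with endpoints in $2^{-p}\mathbb Z$. As $p\to\infty$, these events decrease to $\{B\in\mathcal B(q,a)\}$, which has positive probability. We may therefore choose $p=p(a)$ with $2^{-p}\le a$ so that the two conditional laws are within $a$ in total variation.

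Apply (i) with normal steps, $n=2^p$ and $k_0=\lceil a2^p\rceil$. Inside the band, the oscillation between neighboring grid points is $O(\lambda a^{1/2})$, which is negligible. This proves the assertion for $B$.

For the bridge, let $X_a$ denote the conditioned and rescaled Brownian motion. The conditioned and rescaled bridge is $X_a$ given $X_a(1)=0$. By Prékopa (1973), the finite-dimensional densities of $X_a$ are log-concave. Log-concave densities that converge weakly to a nondegenerate Gaussian law converge pointwise (Cule and Samworth, 2010). Hence the conditional densities given $X_a(1)=0$ converge to those of $U$, and Scheffé's lemma gives finite-dimensional convergence.

It remains to prove tightness. Let $H$ be the symmetric convex set of paths that oscillate by at most $\varepsilon$ on every interval of length at most $\delta$. Let $g$ be the density of $X_a(1)$, and put
$$g_H(x)\equiv g(x)\,P(X_a\in H\mid X_a(1)=x).$$
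The function $g_H$ is even and log-concave, so $g_H\le\min(g,g_H(0))$. Thus

$$P(X_a\notin H)\ge\int\big(g(x)-g_H(0)\big)^+dx.\tag{c}$$

Let $a\downarrow0$ and then $\delta\downarrow0$. The left side tends to 0, and $g$ tends to the standard normal density. So (c) forces $g_H(0)/g(0)\to1$, which is the required tightness. □

**PROOF OF THEOREM 1.2.** For small $a$, every path in $\mathcal B(q,a)$ satisfies $|f(C)|\le2q(2a)$ on intervals shorter than $a$. Also $q(0+)=0$ by (1.5). This gives tightness and the stated modulus for $X$.

Discretize at mesh $2^{-p}$ as above. The resulting Gaussian walk has weight $2^{p/2}q(k2^{-p})$ and $k_0=\lceil a2^p\rceil$. Put $\beta_r\equiv2^{r/2}q(2^{-r})$, which increases to infinity, and choose $r_0$ with $\beta_{r_0}\ge\lambda_0$. Inequality 1.1 applies to
$$w_r\equiv v(2^{p-r}),\qquad r\ge r_0,$$
because these numbers do not change if $q(t)$ is replaced by $\beta_{r_0}t^{1/2}$ for $t>2^{-r_0}$. The corresponding value of $z^2$ is $\beta_r^2/w_r$. By monotonicity,

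$$\mathcal I(q,s)<\infty\quad\text{if and only if}\quad\sum_r e^{-\beta_r^2/(2s)}<\infty.\tag{a}$$

Let $\tau_r\equiv\log_2(2^{p-r}/k_0)$. If $\tau_r<0$, then $w_r=1$. Call $r\ge r_0$ *exceptional* if $\tau_r\ge0$ and the hypothesis of (1.9) fails at $N=2^{p-r}$. For such $r$, (1.8) gives
$$|\log(w_{r+1}/w_r)|\le2\min(\beta_r^{-10},\tau_r^{-10/3}).$$
If $\tau_r$ stays bounded as $a\downarrow0$, then $\beta_r\to\infty$. So the sum of these bounds over all exceptional $r$ tends to 0. At every other $r$ we have $w_r\le w_{r+1}$.

We next show that

$$\limsup_{a\downarrow0}w_r\le\sigma^2\quad\text{for each }r\ge r_0,\qquad\lim_{r\to\infty}\liminf_{a\downarrow0}w_r=\sigma^2.\tag{b}$$

Suppose that $w_r>s'>s>\sigma^2$ along a sequence $a\downarrow0$. For small $a$ in this sequence, $w_i\ge s$ for all $i\ge r$. Each fixed $i$ is then eventually not exceptional. By the lower bound in (1.9), for any fixed $r_1$,
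$$\log(1/s)\ge\log(1/w_r)\ge\tfrac12\sum_{i=r}^{r_1}e^{-\beta_i^2/(2s)}-o(1).$$
The series diverges by (a), which is a contradiction.

For the other direction, let $0<s<s'<\sigma^2$. If $i$ is not exceptional and $w_i\le s$, the upper bound in (1.9) gives
$$\log(w_{i+1}/w_i)=O(e^{-\beta_i^2/(2s')}),$$
with a constant depending on $s$ and $s'$. Sum over $r\le i<r'$, where $r'$ is the first index from $r$ on with $w_{r'}>s$. This yields
$$\liminf_{a\downarrow0}w_r\ge s\,\exp\Big(-O\Big(\sum_{i\ge r}e^{-\beta_i^2/(2s')}\Big)\Big).$$
By (a), the right side tends to $s$ as $r\to\infty$. This proves (b).

We now pass from these variances to the path. Fix $u>r\ge r_0$, and divide $[0,1]$ into $2^r$ equal blocks. Let $P^\circ$ be the conditioned law after deleting the constraints on intervals longer than $2^{-u}$ that straddle the end of a block. For small $a$, (3.5) applies. Under $P^\circ$ the block increments, multiplied by $2^{r/2}$, are then within $O(2^{r/2}q(2^{-u}))$ of iid variables. These variables have variance $w_r$ and are uniformly sub-Gaussian by (3.3).

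Restoring the deleted constraints has a controlled cost. Put
$$\eta(\beta)\equiv-\log P\big(\max_{[0,1]}B-\min_{[0,1]}B\le\beta/2\big).$$
This function is finite and decreasing, and it decays exponentially in $\beta^2$. The constraints with lengths in $(2^{-i-1},2^{-i}]$ all hold if $B$ oscillates by at most $q(2^{-i-1})$ on each of $2^i$ windows of length at most $2^{1-i}$. Each window event has Wiener probability at least $e^{-\eta(\beta_i)}$. Symmetric convex sets are positively correlated under a centered Gaussian law (Royen, 2014). Hence

$$P^\circ(\text{all constraints hold})\ge\exp\Big(-\sum_{0\le i<u}2^i\eta(\beta_i)\Big),\tag{c}$$

uniformly in $a$.

Take $u=r+\lceil8\log_2\beta_r\rceil$. The exponent in (c) is then $o(2^r)$, and the coupling error is $O(1/\beta_r)$. Let $Q_r$ be the sum of the squared block increments. Bernstein's inequality for the squares of sub-Gaussian variables shows that, for $\varepsilon>0$ and large $r$,
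$$P^\circ\big(|Q_r^{1/2}-w_r^{1/2}|>\varepsilon\big)\le2\exp(-c_\varepsilon2^r).$$
Divide by (c), let $a\downarrow0$ along the convergent sequence, and use (b). For the limit $X$ and all large $r$,
$$P\big(|Q_r^{1/2}-\sigma|>2\varepsilon\big)\le\exp(-c_\varepsilon2^{r-1}).$$
The Borel–Cantelli lemma gives (1.7). In particular, $X$ is a.s. not identically zero if $\sigma>0$.

Finally, suppose that $\sigma=0$, and keep $r$ and $u$ fixed. By (b), $w_r\to0$ as $a\downarrow0$, while the bound (c) does not depend on $a$. So every increment of $X$ over a dyadic block of length $2^{-r}$ is a.s. $O(q(2^{-u}))$. Letting $u\to\infty$ shows that these increments vanish for every $r\ge r_0$. Hence $X\equiv0$. □
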